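# Exact Kernel k-Means via Corrected Centroid Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximating centroids from a sample makes kernel k-means scalable, but it also changes the clustering that is returned. In this paper, we ask how many kernel evaluations are needed to return exactly the same clustering. Consider a run of $T\le n$ iterations on $n$ points, with balanced clusters, a bounded density of near-ties, and no tie closer than $\gamma\in[n^{-3/2},n^{-1}]$. We show that the answer is $\sqrt n/\gamma+n^{4/3}T^{2/3}$, up to logarithmic factors. We give a randomized algorithm attaining this bound, and prove a matching lower bound against all adaptive algorithms.

## 1 Introduction

Kernel k-means [5] clusters data in an implicit feature space, and its exact implementations still work with all $n^2$ kernel values [2]. Kang, Lim and Jung [11] proposed a faster algorithm, CATS, which replaces each centroid by its projection onto the span of $l$ sampled points. Their theorem bounds the distortion of one such centroid. Their experiments also measure how closely the final clustering agrees with that of kernel k-means, and they observe that sampling may cause oscillation. This suggests a question: what does perfect agreement cost?

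Later work on Nyström approximation [4, 14, 18], coresets [9] and mini-batches [10] also settles for a different clustering, and the query lower bound of [7] concerns approximately minimizing the distortion. Bandit methods reproduce exact medoid computations [1, 16], but kernel k-means has a further obstacle. Among $n$ points, the closest tie is typically of order $1/n$, so the squared norms of the centroids are needed to that accuracy. The guarantees for CATS, entry sampling, kernel thinning [3] and density estimation [15] then all call for at least quadratic work.

In this paper, we present an algorithm called CARE (**C**entroid **A**pproximation with **R**esidual **E**stimation), which reproduces every iteration of kernel k-means with high probability. When the closest tie is $1/n$, the whole run takes $\tilde O(n^{3/2}+n^{4/3}T^{2/3})$ kernel evaluations, so $n^{1/4}$ iterations cost essentially as much as one. Both terms are necessary, even if only the final clustering is wanted. To our knowledge, these are the first sub-quadratic upper bound and the first matching lower bound for this task with general kernels.

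## 2 Preliminaries

### 2.1 Kernel Methods

Let $P=\{1,\dots,n\}$ index the data, let $\phi_i$ be the feature vector of point $i$, and let $\kappa(i,j)=\phi_i\cdot\phi_j$. We assume $\kappa(i,i)\le1$, as holds for the Gaussian kernel. Positive semi-definiteness is used throughout, so we do not cover the sigmoid kernel of the experiments in [11], which can be indefinite.

An algorithm sees the data only by evaluating $\kappa$, and it may store the values it has seen. We take $n$ to be sufficiently large, and $\tilde O$, $\tilde\Theta$ hide powers of $\log n$.

### 2.2 Kernel k-Means

Let $k$ be a constant. A cluster $C$ of size $m$ has centroid $\mathbf m_C=\frac1m\sum_{j\in C}\phi_j$, and

$$\|\phi_i-\mathbf m_C\|^2=\kappa(i,i)-\frac2m\sum_{j\in C}\kappa(i,j)+\frac1{m^2}\sum_{j,j'\in C}\kappa(j,j').\tag{1}$$

Starting from a given clustering $\bar C^0$, kernel k-means obtains $\bar C^{t+1}$ by assigning every point to the nearest centroid of $\bar C^t$. Ties are broken by index and empty clusters are dropped. Our task is to output $\bar C^T$.

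The *gap* $\Delta_t(i)\in[0,4]$ is the difference between the two smallest values of Eqn (1) over the clusters of $\bar C^t$. If only one cluster remains, we set it to 4. Throughout, $1\le T\le n$ and $n^{-3/2}\le\gamma\le n^{-1}$.

**Definition 1.** *A run is $(\rho,\gamma)$-regular if the following hold over the iterations $0\le t<T$.*

1. *Every cluster has at least $n/\rho$ points.*
2. *For every $u\ge1/n$, at most $\rho Tnu$ pairs $(t,i)$ have $\Delta_t(i)\le u$.*
3. *Every gap is at least $\gamma$.*

The second requirement is a margin condition of the kind used in classification [12]. Suppose, for example, that the data are random and $\Pr[\Delta_t(i)\le u]=O(u)$ uniformly in $t$ and $i$, with no independence assumed. Markov's inequality at dyadic values of $u$ and a union bound then give the last two requirements with probability 0.9, with $\rho=O(\log n)$ and $\gamma=\Omega(1/(nT))$. We treat $\rho$ as a constant. Our upper bound is polynomial in $\rho$, so a logarithmic value does no harm.

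## 3 Algorithm

We draw $l$ independent uniform points $S$ from $P$, where $\sqrt n\le l\le n$. Let $\Pi$ be the orthogonal projection onto the span of their feature vectors, and put $\tilde{\mathbf m}_C=\Pi\mathbf m_C$. This is the approximate centroid of CATS, except that, as in [4], one sample serves all clusters and iterations.

Let $L\in\mathbb R^{l\times n}$ hold the kernel values over $S\times P$, with columns $L_i$, and let $M$ hold those over $S\times S$. The projection misses the residual kernel

$$R_{ij}=(I-\Pi)\phi_i\cdot(I-\Pi)\phi_j=\kappa(i,j)-L_i^\top M^+L_j .$$

We estimate its contribution to Eqn (1) by sampling. Computing a low-rank part exactly and sampling the remainder is a known variance reduction device, used for instance in trace estimation [13]. Set $\Lambda=6\ln n$ and $\lambda=16\Lambda/l$, and let $\varepsilon$ be a target accuracy.

For the second term of Eqn (1), let $\bar y$ be the mean feature vector of $s$ fresh independent uniform points of $C$, and put

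$$\hat{\mathbf m}_C=\tilde{\mathbf m}_C+(I-\Pi)\bar y,\qquad s=\left\lceil2\Lambda\left(\frac{\lambda n}{m\varepsilon^2}+\frac1\varepsilon\right)\right\rceil.\tag{2}$$

If $s\ge m$, we use $\hat{\mathbf m}_C=\mathbf m_C$ instead.

For the third term, let $p$ be the largest power of two not exceeding $\min\{\sqrt n,\ 1+\varepsilon^2m^3/(4\lambda n)\}$. Given independent uniformly random labelings $h,h':P\to\{1,\dots,p\}$, we form

$$\|\tilde{\mathbf m}_C\|^2+\frac p{m^2}\sum_{i,j\in C:\ h(i)=h'(j)}R_{ij}.\tag{3}$$

Let $Z_C$ be the median of Eqn (3) over $\lceil8\Lambda\rceil$ independent pairs of labelings.

The labelings for each $p$ are drawn only once, so later iterations reuse the same kernel values. Such reuse would be problematic in an approximate algorithm, whose clusters come to depend on its random choices. Here the clusters to be reproduced are determined by the input alone.

It remains to choose $\varepsilon$. Following successive elimination [6, 16], we halve it repeatedly and retire each point once its assignment is clear. Algorithm 1 gives the overall procedure.

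---

**Algorithm 1** CARE Kernel k-Means

**Input:** Points $P$, initial clustering $\bar C^0$, number of iterations $T$, sample size $l$
**Output:** Clusterings $\bar C^1,\dots,\bar C^T$

1: Draw $S$, evaluate $L$, and draw the labelings for every power of two $p\le\sqrt n$
2: **for** $t=0,\dots,T-1$ **do**
3: &emsp;$A\leftarrow P$, $\varepsilon\leftarrow1$
4: &emsp;**while** $A\neq\emptyset$ and $\varepsilon>n^{-2}$ **do**
5: &emsp;&emsp;$\varepsilon\leftarrow\varepsilon/2$
6: &emsp;&emsp;Compute $\hat{\mathbf m}_C$ and $Z_C$ for all $C\in\bar C^t$ (Eqns (2) and (3))
7: &emsp;&emsp;**for all** $i\in A$ **do**
8: &emsp;&emsp;&emsp;Give each $C\in\bar C^t$ the score $Z_C-2\phi_i\cdot\hat{\mathbf m}_C$
9: &emsp;&emsp;&emsp;If one score is more than $6\varepsilon$ below all others, assign $i$ to that cluster in $\bar C^{t+1}$ and remove $i$ from $A$
10: &emsp;&emsp;**end for**
11: &emsp;**end while**
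12: &emsp;Assign any points left in $A$ by Eqn (1)
13: **end for**

---

### 3.1 Analysis

There are three costs: the matrix $L$, the entries used in Eqn (3), and the fresh samples in Eqn (2). Only the last is paid again at each iteration. Enlarging $S$ raises the first cost and lowers the other two. The resulting bound is proved in Appendix A.

**Theorem 1.** *On every input, CARE outputs the kernel k-means clusterings $\bar C^1,\dots,\bar C^T$ with probability at least $1-1/n$. If the run is $(\rho,\gamma)$-regular, the expected total number of kernel evaluations is*

$$\tilde O\left(nl+\frac1{l\gamma^2}+\frac{Tn^{3/2}}{\sqrt l}\right).$$

*For $l=\lceil\max\{1/(\gamma\sqrt n),\,n^{1/3}T^{2/3}\}\rceil$, this is $\tilde O(\sqrt n/\gamma+n^{4/3}T^{2/3})$.*

The saving extends to arithmetic operations. For a $(\rho,1/n)$-regular run and $l=\lceil\sqrt n\rceil$, Appendix A shows that the expected time is $\tilde O(n^{3/2})$ per iteration. Up to logarithms, this is the cost of CATS at the sample size used in its experiments.

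## 4 Lower Bound

No algorithm improves on Theorem 1 by more than logarithmic factors. The proof is given in Appendix B.

**Theorem 2.** *Let $k=2$ and let $n$ be even. Suppose that an adaptive randomized algorithm outputs $\bar C^T$ with probability at least $0.9$ whenever the run is $(25,\gamma)$-regular. Then on some such input its expected number of kernel evaluations is*

$$\Omega\left(\frac{\sqrt n}\gamma+\frac{n^{4/3}\min\{T,\,n/\ln^3n\}^{2/3}}{\ln^{2/3}n}\right).$$

In the instances that we construct, $\bar C^T$ is a fixed point, so the bound applies to the converged output of kernel k-means.

For the first term, one assignment depends on a small fluctuation in the norm of a centroid. For the second, the decision boundary rotates slowly and meets a new group of points at each iteration. All these points eventually cross it. However, if even one crosses an iteration early, a separate point changes cluster permanently. The final clustering therefore depends on close decisions spread over the entire run.

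Table 1 lists some consequences of the two theorems. They are asymptotic, and we report no experiments. We leave open the complexity of runs with very small clusters or with $\gamma\gg1/n$.

| Closest tie $\gamma$ | Iterations | Kernel evaluations |
|---|---|---|
| $1/n$ | $T\le n^{1/4}$ | $\tilde\Theta(n^{3/2})$ |
| $1/n$ | $n^{1/4}\le T\le n$ | $\tilde\Theta(n^{4/3}T^{2/3})$ |
| $1/(nT)$ | $T\le\sqrt n$ | $\tilde\Theta(Tn^{3/2})$ |
| $n^{-3/2}$ | any | $\Theta(n^2)$ |

Table 1: The cost of reproducing a regular run of kernel k-means.

## Appendix A: Proof of Theorem 1

We begin with a standard Nyström estimate (see, e.g., [14]), whose proof we include for completeness.

**Lemma 1.** *With probability at least $1-ne^{-\Lambda}$, every $i\in P$ satisfies $\sum_{j\in P}R_{ij}^2\le\lambda n$.*

*Proof.* We use the following case of the matrix Chernoff bound [17]. Let $X_1,\dots,X_l$ be independent positive semi-definite matrices of dimension at most $n$, with mean $I$ and norm at most $B$. Then $\sum_aX_a\succeq\frac l2I$, except with probability at most $ne^{-l/(8B)}$.

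Work in the span of the data, and let $\Sigma=\frac1n\sum_j\phi_j\phi_j^\top$. For the $a$-th sampled feature vector $y_a$, put

$$X_a=(\Sigma+\lambda I)^{-1/2}(y_ay_a^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$

Since $\lambda\le1$, we may take $B=2/\lambda$. Hence, with the stated probability,

$$\Sigma+\lambda I\preceq\frac2l\sum_ay_ay_a^\top+2\lambda I.$$

The vector $x=(I-\Pi)\phi_i$ is orthogonal to every $y_a$, so $x^\top\Sigma x\le\lambda\|x\|^2\le\lambda$. Finally, $\sum_jR_{ij}^2=n\,x^\top\Sigma x$. □

**Lemma 2.** *Fix a sample $S$ satisfying the conclusion of Lemma 1, a nonempty set $C$, a point $i$ and an accuracy $\varepsilon$. Then*

$$\Pr\big[|\phi_i\cdot(\hat{\mathbf m}_C-\mathbf m_C)|>\varepsilon\big]\le2e^{-\Lambda},\qquad\Pr\big[\,|Z_C-\|\mathbf m_C\|^2|>\varepsilon\big]\le e^{-\Lambda}.$$

*Proof.* If $s\ge m$, the first error is zero. Otherwise it is the deviation from its mean of an average of $s$ independent copies of $R_{ij}$, with $j$ uniform in $C$. These variables lie in $[-1,1]$ and have second moment at most $\lambda n/m$. Bernstein's inequality bounds the probability by

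$$2\exp\left(-\frac{s\varepsilon^2}{2\lambda n/m+4\varepsilon/3}\right)\le2e^{-\Lambda}.$$

For the second claim, note that $\|\mathbf m_C\|^2=\|\tilde{\mathbf m}_C\|^2+m^{-2}\sum_{i,j\in C}R_{ij}$. The events $h(i)=h'(j)$, indexed by ordered pairs including the diagonal, have probability $1/p$ and are pairwise independent. Thus Eqn (3) is unbiased, and its variance is

$$\frac{p-1}{m^4}\sum_{i,j\in C}R_{ij}^2\le\frac{(p-1)\lambda n}{m^3}\le\frac{\varepsilon^2}4.$$

By Chebyshev's inequality, each copy errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\Lambda}$. □

**Correctness.** The true run contains at most $kT$ clusters at times $t<T$, and they do not depend on our random choices. Only $O(\log n)$ values of $\varepsilon$ are used. Imagine drawing in advance the samples of Eqn (2) for every true cluster, iteration and accuracy. Since $e^{-\Lambda}=n^{-6}$, Lemmas 1 and 2 show that all the resulting estimates are accurate for all points, with probability at least $1-1/n$. Call this event $\mathcal E$.

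Suppose that $\mathcal E$ holds and that $\bar C^t$ has been computed correctly. Every score is then within $3\varepsilon$ of $\|\phi_i-\mathbf m_C\|^2-\kappa(i,i)$. Hence line 9 makes only correct assignments, as does line 12. By induction, the whole output is correct.

**Kernel evaluations.** Suppose that the run is regular and $\mathcal E$ holds. Line 9 retires every point whose gap exceeds $12\varepsilon$. The points entering the round with accuracy $\varepsilon$ therefore have gap at most $24\varepsilon$; this is trivially true in the first round as well. In particular, every executed round has $\varepsilon\ge\gamma/24$, and no point reaches line 12.

The matrix $L$ costs $nl$ evaluations.

Since $m\ge n/\rho$, every $p$ used in Eqn (3) is at least

$$p_0=\frac12\min\left\{\sqrt n,\ \frac{\gamma^2n^2}{2304\,\rho^3\lambda}\right\}.$$

A pair of labelings matches $n^2/p$ pairs of $P\times P$ in expectation. Summing over all labelings with $p\ge p_0$, the expected number of matched pairs is at most

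$$2\lceil8\Lambda\rceil\,n^2/p_0=\tilde O\big(n^{3/2}+1/(l\gamma^2)\big).\tag{4}$$

These entries suffice for Eqn (3) in all iterations together.

For Eqn (2), each active point needs at most $\min\{m,s\}\le n$ further evaluations per cluster. Using $\min\{x,y\}\le\sqrt{xy}$, we also have

$$\min\{m,s\}\le\frac{\sqrt{2\Lambda\lambda n}+2\Lambda+1}{\varepsilon}.$$

For a fixed $\varepsilon$, regularity bounds the number of active points, summed over iterations, by $\rho T(24n\varepsilon+1)$. Their total cost is at most

$$k\rho T\left(24n\big(\sqrt{2\Lambda\lambda n}+2\Lambda+1\big)+n\right)=\tilde O\big(Tn^{3/2}/\sqrt l\big).\tag{5}$$

We sum Eqn (5) over the $O(\log n)$ accuracies and add Eqn (4), noting that $n^{3/2}\le nl$. Outside $\mathcal E$ at most $n^2$ entries are evaluated, which adds at most $n$ to the expectation. This proves Theorem 1. □

**Running time.** Let $\gamma=1/n$ and $l=\lceil\sqrt n\rceil$, and charge unit cost for kernel evaluations and exact arithmetic. Computing $M^+$ once takes $O(l^3)$ time.

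For a label $a$, let $U_a$ and $U'_a$ be the sums of the columns $L_i$, $i\in C$, with $h(i)=a$ and $h'(i)=a$, respectively. The sum in Eqn (3) equals the sum of $\kappa$ over the matched pairs, minus $\sum_aU_a^\top M^+U'_a$. It takes $O(nl+pl^2)=O(n^{3/2})$ time, plus the number of matched pairs, which is bounded by Eqn (4).

Next, $\hat{\mathbf m}_C=\bar y+\Pi(\mathbf m_C-\bar y)$, and the inner products of the projected part with all points take $O(nl)$ time. The remaining work is counted in Eqn (5). Outside $\mathcal E$, an iteration takes $\tilde O(n^2)$ time. The expected total is therefore $\tilde O(Tn^{3/2})$.

## Appendix B: Proof of Theorem 2

Suppose that the algorithm makes at most $q/10$ evaluations in expectation on every regular input. We stop it after $q$ evaluations. By Markov's inequality, it remains correct with probability at least $0.8$ on regular inputs. It suffices to bound $q$ from below.

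Both constructions use the linear kernel and, as in [7], hide information in random basis vectors. Let $f_0,f_1,f_2,e_1,\dots,e_r$ be orthonormal, with $r\ge2$. There are $N$ *hidden vectors*

$$\mathbf b+\sigma_ie_{c_i},\qquad i=1,\dots,N,$$

where $\mathbf b\in\mathrm{Span}(f_0,f_1)$ is known. The *colors* $c_i$ are independent and uniform in $\{1,\dots,r\}$. Fix $0<\theta\le1/2$ and a set $J$ of colors. Given the colors, the signs $\sigma_i\in\{\pm1\}$ are independent, with mean $-\theta$ if $c_i\in J$ and mean $\theta$ otherwise. We write $V=\sum_i\sigma_ie_{c_i}$ and $V_a=V\cdot e_a$.

Every data point will be either a known multiple of a hidden vector, or a known vector with at most one nonzero coordinate among $e_1,\dots,e_r$. The index of that coordinate, if present, is its color. Let $\mathcal P_J$ be the law of the algorithm's output.

**Lemma 3.** *There are numbers $o_1,\dots,o_r\ge0$ with $\sum_ao_a\le8q/r$ such that, for every $J$,*

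$$\mathrm{KL}(\mathcal P_\emptyset\,\|\,\mathcal P_J)\le3\theta^2\sum_{a\in J}o_a.$$

*Proof.* We give the algorithm a stronger oracle. A hidden vector is *closed* until the oracle *opens* it by revealing its color and then its sign. Call an evaluation a *test* if both points have colors, they do not come from the same hidden vector, and at least one comes from a closed vector. The value of any other evaluation is already known.

In a test, the oracle says whether the two colors agree. If they do, it opens the closed vectors involved. This determines the requested kernel value. The oracle also opens any vector that has taken part in at least $r/2$ tests.

Signs are revealed only for vectors of known color. Hence, for every $J$, the coloring given the history is uniform among the consistent colorings. Given the history and the coloring, the unrevealed signs retain their original independent laws.

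A closed vector has taken part in fewer than $r/2$ tests, all negative. Given the history and all other colors, its color is thus uniform on more than $r/2$ values. Each test therefore finds agreement with probability at most $2/r$, and agreements open at most $4q/r$ vectors in expectation. At most $2q/(r/2)=4q/r$ vectors are opened by reaching $r/2$ tests. Letting $o_a$ be the expected number of opened vectors of color $a$ when $J=\emptyset$, we obtain $\sum_ao_a\le8q/r$.

Now apply the chain rule for relative entropy to the history. The algorithm's coins and the answers about colors contribute zero. A revealed sign contributes zero if its color is outside $J$, and $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ otherwise. The output is a function of the history, so the claim follows. □

If the output distinguishes $\emptyset$ from $J$ with probability at least $3/4$ in both cases, Pinsker's inequality gives $\mathrm{KL}(\mathcal P_\emptyset\|\mathcal P_J)\ge1/2$. Lemma 3 then implies

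$$\sum_{a\in J}o_a\ge\frac1{6\theta^2}.\tag{6}$$

**Lemma 4.** $q=\Omega(\sqrt n/\gamma)$.

*Proof.* Let $r=\lfloor1/(8\gamma\sqrt n)\rfloor\le n/8$, and let $N\in[n/8,n/4]$ be a multiple of $r$. Put $\theta=20/\sqrt N$, $\mathbf b=f_0$ and $m=2N+1$.

The initial cluster $C_1$ consists of the $N$ hidden vectors, $N/r$ copies of $f_0+e_a$ for each $a$, and one *probe* at the origin. The cluster $C_2$ consists of $n-m$ copies of $-\zeta f_0$, where $\zeta>0$ and

$$m^2\zeta^2=4N^2+N^2/r+N.$$

All squared norms are at most 2, and we divide the kernel by 2 at the end.

We have $m\,\mathbf m_{C_1}=2Nf_0+\frac Nr\sum_ae_a+V$. The probe prefers $C_2$ when $\delta=\|\mathbf m_{C_1}\|^2-\zeta^2$ is positive, and

$$m^2\delta=\frac{2N}r\sum_i\sigma_i+W,\qquad W=\|V\|^2-N=\sum_{i\ne j}\sigma_i\sigma_j\mathbf 1[c_i=c_j].$$

We compare $J=\emptyset$ with $J=\{1,\dots,r\}$. The sum $\sum_i\sigma_i$ has mean $20\sqrt N$ or $-20\sqrt N$, respectively. By Chebyshev's inequality, it lies within $10\sqrt N$ of its mean with probability at least $0.99$. Separating pairs of indices that coincide, overlap or are disjoint gives

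$$E[W^2]\le\frac{2N^2}r+\frac{4N^3\theta^2}{r^2}+\frac{N^4\theta^4}{r^2}=\frac{2N^2}r+O\left(\frac{N^2}{r^2}\right).$$

Since $r\le N$, the probability that $|W|>10N^{3/2}/r$ is at most $0.02+o(1)$. Thus, with probability at least $0.96$, the sign of $\delta$ identifies $J$, and

$$10N^{3/2}/r\le m^2|\delta|\le70N^{3/2}/r.$$

In that case $|\delta|\ge2/(r\sqrt n)\ge2\gamma$ and $\delta=o(1)$.

We check that the run is then regular. Any point of $C_1$ other than the probe is $f_0\pm e_a$ for some $a$. Because $|e_a\cdot\mathbf m_{C_1}|\le2N/m$, it prefers $C_1$ by

$$-\delta+2(2N/m+\zeta)\pm2e_a\cdot\mathbf m_{C_1}\ge2\zeta-|\delta|\ge2-o(1).$$

Every point of $C_2$ prefers $C_2$ by $\|\mathbf m_{C_1}-\mathbf m_{C_2}\|^2\ge4-o(1)$.

If $\delta<0$, the initial clustering is a fixed point. If $\delta>0$, only the probe moves. This lengthens the first centroid, shortens the second, and changes all other gaps by $O(1/n)$. The result is a fixed point in which the probe has a larger gap.

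After halving the kernel, every iteration has one gap of at least $\gamma$ and all others at least $1/2$. Both clusters have at least $n/4$ points, so the run is $(25,\gamma)$-regular. The output identifies $J$ with probability at least $0.96\cdot0.8>3/4$. Eqn (6) and Lemma 3 give $q\ge r/(48\theta^2)=\Omega(rN)=\Omega(\sqrt n/\gamma)$. □

For $T=1$, Lemma 4 already proves the theorem. For longer runs we use a boundary that is pushed along by the points crossing it, a mechanism familiar from lower bounds on the number of iterations [8].

**Lemma 5.** *Let $T\ge2$ and $\tau=\min\{T,\lfloor n/\ln^3n\rfloor\}$. Then $q=\Omega\big(n^{4/3}(\tau/\ln n)^{2/3}\big)$.*

*Proof.* Let $\nu=n/2$, let $w$ be the least even integer with $w^3\tau\ge300\,n\ln n$, and put

$$r=w\tau,\qquad N=\nu-r-1,\qquad\theta=\frac{wr}{4N}.$$

Uniformly in $T$, we have $w\to\infty$, $r=o(n)$ and $\theta=o(1)$.

*Symmetric data.* We construct vectors $z_1,\dots,z_\nu$ of norm at most 2. The data are the points $\pm z_i/2$, with the positive copies initially in $C_1$ and the negative copies in $C_2$. A *state* is a sign vector $\chi\in\{\pm1\}^\nu$, representing $C_1=\{\chi_iz_i/2\}$. We call $i$ *flipped* if $\chi_i=-1$.

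With $F=\sum_i\chi_iz_i$, the two centroids are $\pm F/(2\nu)$. Call $z_i\cdot F$ the *field* of $i$. When all fields are nonzero, an iteration replaces each $\chi_i$ by the sign of its field. Both points $\pm z_i/2$ have gap $|z_i\cdot F|/\nu$.

*The moving boundary.* Set $\omega_{-1}=0$ and $\alpha_0=\nu$. For $0\le t\le\tau$, define

$$\beta_t=2w(t+1),\qquad\omega_t=\beta_t/\alpha_t,\qquad\alpha_{t+1}=\alpha_t-2w\,\omega_{t-1}.$$

Since $\beta_t\le4r$, induction gives $0\le\omega_t\le8r/\nu\le1/2$ and $\alpha_t\ge\nu-32r^2/\nu\ge\nu/2$. As $\alpha_t$ is nonincreasing, $\omega_t-\omega_{t-1}\ge2w/\nu$. Consequently, for $0\le g<\tau$, the number $\alpha_t(\omega_{g-1}-\omega_t)$ has the sign of $g-1-t$, and

$$|\alpha_t(\omega_{g-1}-\omega_t)|\ge w\,|g-1-t|.\tag{7}$$

*The vectors.* Divide the colors into groups $g=0,\dots,\tau-1$ of size $w$. In each group, set $\xi_a=1$ for half of the colors and $\xi_a=-1$ for the others. The vectors $z_i$ are:

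- one *probe* $\omega_{g-1}f_0-f_1+\xi_af_2+e_a$ for each color $a$, where $g$ is its group;
- one *detector* $f_2$;
- the $N$ hidden vectors, with
$$\mathbf b=\frac1N\Big(\big(\nu-w\textstyle\sum_g\omega_{g-1}\big)f_0+(2w+r)f_1\Big).$$

The $f_0$-coordinate of $\mathbf b$ lies in $[1,1+o(1)]$, and its $f_1$-coordinate lies in $[0,o(1)]$. All norms are therefore at most 2. The choice of $\mathbf b$ makes the first two coordinates of the initial $F$ equal to $(\alpha_0,\beta_0)$.

The sum $V_a$ has mean $-w/4$ if $a\in J$ and $w/4$ otherwise, and its variance is at most $N/r$. Since $w=o(N/r)$, Bernstein's inequality gives

$$\Pr\big[|V_a-EV_a|>w/8\big]\le2\exp\left(-\frac{w^2r}{150N}\right)\le2n^{-2}.$$

Hence, with probability $1-o(1)$, every $V_a$ has the sign of its mean and satisfies $w/8\le|V_a|\le3w/8$. We assume this from now on.

*The fields.* For $0\le t\le\tau$, let $\chi^t$ be the state in which exactly the probes of the groups $g<t$ are flipped. We consider three kinds of state:

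- (a) $\chi^t$ itself;
- (b) $\chi^t$ with one additional flipped probe, having $\xi_a=1$;
- (c) $\chi^t$ with the detector flipped.

The field of the detector is $1$ in case (a), and $-1$ in cases (b) and (c). In all cases $F\cdot e_a=V_a\pm1$. By the recursion, the first two coordinates of $F$ are $(\alpha_t,\beta_t)$. In case (b) there is an additional term $(-2\omega,2)$, with $0\le\omega\le1/2$.

It follows that every hidden vector has field at least $\nu/2-2-3w/8\ge\nu/4$. The probe of color $a$ in group $g$ has field within 5 of

$$\alpha_t(\omega_{g-1}-\omega_t)+V_a.$$

For large $n$ we have $5\le w/16$, so Eqn (7) gives the following.

- If $g\neq t+1$, the field has the sign of $g-1-t$ and magnitude at least $\frac w2|g-1-t|$.
- If $g=t+1$, the field has the sign of $V_a$ and magnitude at least $w/16$.

*The run.* If $J=\emptyset$, these rules produce the states $\chi^0,\chi^1,\dots,\chi^\tau$, the last of which is a fixed point. The detector never flips.

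Now let $J=\{a\}$, where $\xi_a=1$ and $a$ belongs to a group $g\ge1$. The run is unchanged through time $g-1$. At that time the probe of color $a$ has negative field, so the state at time $g$ is of kind (b). In the next iteration the rest of group $g$ flips, and so does the detector. From time $g+1$ onward the states are of kind (c). The run reaches a fixed point at time $\tau$, with the detector flipped.

*Regularity.* In any of these states, we count the indices whose field has magnitude at most $y$. There are no such probes if $y<w/16$, and otherwise at most $w(1+4y/w)\le20y$. The detector contributes at most $y$, and the hidden vectors at most $4y$. Taking $y=\nu u$ and counting both copies of each vector, at most $25nu$ points have gap at most $u$. Every gap is at least $1/\nu\ge\gamma$, and both clusters have $n/2$ points. The run is thus $(25,\gamma)$-regular.

*Conclusion.* The output distinguishes $\emptyset$ from $\{a\}$ with probability at least $0.8-o(1)\ge3/4$. This holds for $(\tau-1)w/2\ge r/4$ colors $a$. Summing Eqn (6) over them and applying Lemma 3, we obtain $8q/r\ge r/(24\theta^2)$. Therefore

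$$q\ge\frac{r^2}{192\,\theta^2}=\frac{N^2}{12\,w^2}=\Omega\left(n^{4/3}\Big(\frac\tau{\ln n}\Big)^{2/3}\right).\qquad\square$$

Lemmas 4 and 5 together prove Theorem 2.
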